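\documentclass{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem (Pinelis)}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Af}{\mathfrak{A}}
\newcommand{\de}{\delta}
\newcommand{\ga}{\gamma}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\Si}{\Sigma}
\renewcommand{\th}{\theta}
\newcommand{\Th}{\Theta}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
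\newcommand{\ii}{\operatorname{I}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title[Best unbiased estimators]{A characterization of best unbiased estimators on arbitrary sample spaces and for finitely many priors}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Pinelis showed that a statistic on a finite sample space is a uniformly minimum variance unbiased estimator (UMVUE) iff the likelihood functions on its different level sets span linearly independent spaces. Here this criterion is carried over to arbitrary sample spaces and unbounded estimators. Under a mild regularity assumption, it holds off a null set for every UMVUE, and it is also sufficient if the model has finite rank. If one member of the model dominates the others, then a local form of the criterion, equivalent to the original one on countable spaces, is necessary and sufficient once the model is reweighted by any sufficiently small weight. Without some such restriction, no criterion in terms of level sets is possible. The hypothesis of uniform optimality is weakened as well. For models of finite rank, and for step statistics in any model, a maximum over partitions describes the estimators that minimize the average variance for $m$ generic priors. It gives the exact number of priors that force uniform optimality.
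\end{abstract}

\maketitle

Consider a statistical model $(X,\Si,\PP)$, in which $(X,\Si)$ is an arbitrary measurable space and $\PP=(\P_\th)_{\th\in\Th}$ is a nonempty family of probability measures on it. If $X$ is countable, all its subsets are taken to be measurable. A statistic is a measurable function from $X$ to $\R$, and $\ii_A$ is the indicator of a set $A$. A null set is one that has probability $0$ under every $\P_\th$. When dimensions are counted, statistics that agree off a null set are identified. The \emph{rank} of the model is the dimension of the linear span of the measures $\P_\th$.

Write $L^2=L^2(\PP)$ for the space of statistics that are square integrable under every $\P_\th$, and put
\[
Z:=\{H\in L^2\colon \E_\th H=0\text{ for all }\th\in\Th\}.
\]
As in \cite{kagan-malin}, competing estimators are required to belong to $L^2$. Thus, $T\in L^2$ is a uniformly minimum variance unbiased estimator (UMVUE) if $\Var_\th T\le\Var_\th(T+H)$ for all $H\in Z$ and $\th\in\Th$. Replacing $H$ by its small multiples gives the classical equivalent condition \cite{lehmann-scheffe,rao}:
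\begin{equation}\label{eq:cov}
\E_\th TH=0\quad\text{for all }H\in Z\text{ and }\th\in\Th.
\end{equation}

Whenever likelihoods are mentioned, $\mu$ is a $\sigma$-finite measure with the same null sets as the model, and $p_\th$ is a density of $\P_\th$ with respect to $\mu$. The likelihood function $\ell_x\in\R^\Th$ of a sample $x$ is given by $\ell_x(\th):=p_\th(x)$. The following pointwise condition on a statistic $T$ is the subject of this paper.
\begin{itemize}
\item[(P)] For some null set $N$, the subspaces $\spn\{\ell_x\colon x\notin N,\ T(x)=t\}$, $t\in\R$, are linearly independent.
\end{itemize}
That is, a finite sum of vectors taken from different subspaces in this family vanishes only if each summand does. The main result of \cite{pinelis} can be put as follows.

\begin{theorem*}
If $X$ is finite, then the UMVUEs are the statistics satisfying \emph{(P)}.
\end{theorem*}

We shall relax both the finiteness of $X$ and the requirement of optimality at every $\th$.

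For uncountable $\Th$, the versions of the densities have to be chosen coherently. Call the model \emph{regular} if there are a countable set $\Th_0\subseteq\Th$ and a statistic $D$ such that, for each $\th\in\Th$, some sequence $(\th_n)$ in $\Th_0$ and some constant $C$ satisfy
\begin{equation}\label{eq:reg}
p_{\th_n}\to p_\th\text{ everywhere on }X,\qquad \sup_n p_{\th_n}\le CD\text{ a.e.}
\end{equation}
Every model on a countable set is regular, with $p_\th(x)=\P_\th(\{x\})$ and $D=1$. So is every model of finite rank, with the densities chosen as linear combinations of finitely many fixed ones. So also is every model whose likelihood functions are continuous on a $\sigma$-compact metric space $\Th$. In the last case, apply the following fact to the suprema of $p_\th$ over compact sets covering $\Th$:
\begin{equation}\label{eq:env}
\begin{gathered}
\text{for any statistics $D_1,D_2,\ldots\ge0$, there are a statistic $D\ge0$}\\
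\text{and constants $C_k$ such that $D_k\le C_kD$ a.e.\ for all $k$.}
\end{gathered}
\end{equation}
To see this, take a probability measure $\nu$ equivalent to $\mu$ and numbers $c_k>0$ with $\nu(c_kD_k>2^{-k})<2^{-k}$. Then $\sum_kc_kD_k$ converges a.e., by the Borel--Cantelli lemma.

On an infinite sample space, likelihood functions can be integrated as well as added. In any model, dominated or not, let
\[
V(A):=\{(\th\mapsto\E_\th G\ii_A)\colon G\in L^2\}\subseteq\R^\Th\qquad(A\in\Si).
\]
If $A$ consists of finitely many non-null points, then $V(A)$ is the span of their likelihood functions. Say that a statistic $T$ \emph{splits} a set $K\in\Si$ if
\[
V(K\cap\{T\le t\})\cap V(K\cap\{T>t\})=\{0\}\quad\text{for all }t\in\R.
\]
This intersection consists of the functions $\th\mapsto\E_\th H\ii_{\{T\le t\}}$, where $H\in Z$ vanishes off $K$. Hence $T$ splits $K$ iff
\begin{equation}\label{eq:split}
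H\ii_{\{T\le t\}}\in Z\quad\text{for all }t\in\R\text{ and all }H\in Z\text{ vanishing off }K.
\end{equation}
We obtain a global and a local counterpart of (P).
\begin{itemize}
\item[(G)] $T$ splits $X$.
\item[(L)] $T$ splits each of some sets $K_1\subseteq K_2\subseteq\cdots$ whose union has a null complement.
\end{itemize}
For finite $X$, the three conditions coincide.

\begin{theorem}\label{th:general}
Let $T$ be a statistic.
\begin{enumerate}
\item[(i)] In any model, if $T\in L^2$ satisfies \emph{(G)}, then $T$ is a UMVUE. Every UMVUE satisfies \emph{(L)}, and every bounded UMVUE satisfies \emph{(G)}.
\item[(ii)] In a regular model, \emph{(L)} implies \emph{(P)}. Thus every UMVUE, bounded or not, satisfies \emph{(P)}. If $X$ is countable, then \emph{(L)} and \emph{(P)} are equivalent.
\item[(iii)] In a regular model of finite rank, on any sample space, $T$ is a UMVUE iff it satisfies \emph{(P)}, and \emph{(P)}, \emph{(L)}, \emph{(G)} are equivalent.
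\end{enumerate}
\end{theorem}

To state a converse for infinite rank, call a statistic $w$ a \emph{weight} if $0<w\le1$. Let $\PP^w$ be the model given by $d\P^w_\th=w\,d\P_\th/\E_\th w$. It describes the data when a sample $x$ is recorded with probability $w(x)$. Passing to $\PP^w$ multiplies $\ell_x(\th)$ by a positive function of $x$ and a positive function of $\th$, so it does not affect (P). Nor does it affect (L). Indeed, $K_n$ may be replaced by $K_n\cap\{w\ge1/n\}$, and for subsets $A$ of this set the weighting only divides the members of $V(A)$ by $\E_\th w$.

\begin{theorem}\label{th:weight}
Suppose that the model is regular and that $p_{\th_0}>0$ a.e.\ for some $\th_0\in\Th$. Then there is a statistic $M\ge0$ such that, for every weight $w$ with $\E_{\th_0}wM<\infty$ and every $T\in L^2(\PP^w)$,
\[
\text{$T$ is a UMVUE in $\PP^w$}\iff\text{$T$ satisfies \emph{(L)}}\iff\text{$T$ satisfies \emph{(G)} in $\PP^w$.}
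\]
If $X$ is countable, these properties are also equivalent to \emph{(P)}.
\end{theorem}

The same weights serve for all $T$. They include $w=\min(1,n/(1+M))$, for which $\P^w_\th\to\P_\th$ in total variation as $n\to\infty$, for each $\th$.

Our third result concerns estimators that are only known to be optimal in finitely many respects. A \emph{prior} will mean a finitely supported probability measure $\la$ on $\Th$. Call $T\in L^2$ \emph{$\la$-best} if it minimizes the average variance $\sum_\th\la(\th)\Var_\th S$ over $S\in T+Z$. With $\E_\la:=\sum_\th\la(\th)\E_\th$, this means that $\E_\la TH=0$ for all $H\in Z$. So $T$ is a UMVUE iff it is best for all priors.

A statement is said to hold for \emph{generic} priors $\la_1,\dots,\la_m$ if there is a finite set $F_0\subseteq\Th$ such that, for each finite $F$ with $F_0\subseteq F\subseteq\Th$, it holds for Lebesgue-almost all $m$-tuples of priors on $F$. If the rank is finite, the set $F_0$ below can be any set indexing a basis of $\spn\PP$.

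A \emph{partition} will mean a partition $\A$ of $X$ into finitely many measurable non-null blocks; partitions are compared modulo null sets. Let $|\A|$ be the number of blocks, and identify $\R^\A$ with the space of statistics that are constant on each block. The \emph{defect} of $\A$ counts the linear relations between the spaces $V(A)$:
\[
\de(\A):=\dim\Big\{(v_A)\in\prod_{A\in\A}V(A)\colon\sum_{A\in\A}v_A=0\Big\}\in\{0,1,\dots,\infty\}.
\]
The map sending $H$ to the family of the functions $\th\mapsto\E_\th H\ii_A$ takes $Z$ onto this space of relations. Therefore
\begin{equation}\label{eq:defect}
\de(\A)=\dim(Z/Z_\A),\quad\text{where }Z_\A:=\{H\in Z\colon H\ii_A\in Z\text{ for all }A\in\A\}.
\end{equation}
If the rank $r$ is finite, then
\begin{equation}\label{eq:defect r}
\de(\A)=\sum_{A\in\A}\dim V(A)-r\ge|\A|-r.
\end{equation}
In these terms, Pinelis's criterion says that the partition into the level sets of $T$ has defect $0$.

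\begin{theorem}\label{th:priors}
Let an integer $m$, a space $\FF$ of statistics, and a class $\Af$ of partitions be as in either of the following cases.
\begin{enumerate}
\item[(a)] The model is arbitrary, $m\ge1$, $\FF=\R^\B$ for a partition $\B$, and $\Af$ consists of $\B$ and all coarser partitions.
\item[(b)] The model has finite rank, $m\ge2$, $\FF=L^2$, and $\Af$ consists of all partitions.
\end{enumerate}
Then the maximum
\begin{equation}\label{eq:d_m}
d_m:=\max_{\A\in\Af}\big(|\A|-m\,\de(\A)\big)
\end{equation}
is attained, and one maximizer $\A_m$ is coarser than all the others.

For any priors $\la_1,\dots,\la_m$, the statistics in $\FF$ that are $\la_j$-best for all $j$ form a linear space $U$ with $\dim U\ge d_m$. For generic priors, $\dim U=d_m$, every member of $U$ is constant on the blocks of $\A_m$, and some member of $U$ takes different values on different blocks.
\end{theorem}

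For finite $X$, case (a) covers all statistics, on taking for $\B$ the partition into non-null points. The proofs of the three theorems are deferred to the end of the paper.

For finite $X$, a description of the UMVUEs equivalent to that of \cite{pinelis} had been given by Kagan and Konikov \cite{kagan-konikov}; see \cite[Section~2.3]{kagan-malin}. On general sample spaces, the basic result is that of Bahadur \cite{bahadur}, who developed an idea of Rao \cite{rao}: the sets whose indicators are UMVUEs form a sigma-algebra $\Si_0$, and a \emph{bounded} statistic is a UMVUE iff it is $\Si_0$-measurable. Schmetterer and Strasser \cite{schmett-strasser} obtained an analogous description of the estimators that are best for all convex loss functions at once; see \cite[Theorem~3.2]{kagan-malin-mattner}.

By \eqref{eq:cov} and \eqref{eq:split}, condition (G) is just $\Si_0$-measurability. So part (i) of Theorem~\ref{th:general} is Bahadur's theorem, restated and localized, and it is proved by his method. (In particular, that method does yield the theorem of \cite{pinelis}, which answers a question raised there.) I have not found parts (ii) and (iii), or Theorem~\ref{th:weight}, in the literature. The use of a weight to turn a.e.\ approximation into approximation in norm comes from the theory of multiplicative completion of Boas and Pollard \cite{boas-pollard} and Price and Zink \cite{price-zink}.

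Theorem~\ref{th:priors} has a relative in rigidity theory. If $X$ is finite, then $m$ priors define a linear map of the vectors $\ell_x$ into $\R^m$, and $U$ corresponds to the space of parallel redrawings of the image; cf.\ Whiteley \cite{whiteley}. In that case, for $m\ge2$, the generic dimension \eqref{eq:d_m} can also be derived from a theorem of Develin, Martin and Reiner \cite[Theorem~6.5]{dmr}. See \cite{adt} for closely related formulas when $m=2$. What is added here is the statistical meaning of this count and its validity on infinite sample spaces and in models of infinite rank. Our proof does not use those results.

The first example shows how Theorem~\ref{th:general} settles a continuous model with no assumption on the growth of the estimator.

\begin{example}
Let $h$ be any probability density on $(0,\infty)$. Suppose that $n\ge2$ independent observations are drawn from the density $c(\th)h(y)/(\th+y)$, where $\th>0$ and $c(\th)$ is the normalizing factor. Take for $\mu$ the law of $n$ independent draws from $h$. Then $\ell_x(\th)=c(\th)^n\prod_i(\th+x_i)^{-1}$, and the model is regular. Writing $z$ for the last $n-2$ coordinates, we have by partial fractions
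\[
(y_1-y_2)\ell_{(y_1,y_2,z)}+(y_2-y_3)\ell_{(y_2,y_3,z)}+(y_3-y_1)\ell_{(y_3,y_1,z)}=0.
\]
Let $T$ be a UMVUE, and let $N$ be as in (P). For almost all $(y_1,y_2,y_3,z)$, the three samples lie outside $N$ and the three terms are nonzero. If the three values of $T$ were not all equal, one of them would occur only once, and (P) would force the corresponding term to vanish. Hence $T(y_1,y_2,z)=T(y_2,y_3,z)=T(y_3,y_4,z)$ a.e., so that $T$ essentially does not depend on the first two coordinates. The same applies to every pair of coordinates. Thus the only UMVUEs are the constants.
\end{example}

Next, we determine how much optimality is needed to force linear independence.

\begin{corollary}\label{cor:threshold}
In the setting of Theorem~\ref{th:priors}, let $\ka$ be the largest number of blocks in a partition from $\Af$ with defect $0$, and let
\[
\ga:=\sup\Big\{\frac{|\A|-\ka}{\de(\A)}\colon\A\in\Af,\ 0<\de(\A)<\infty\Big\}\qquad(\sup\emptyset:=0).
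\]
If $m\ge\ga$, then for generic priors $\la_1,\dots,\la_m$ the following are equivalent, simultaneously for all $T\in\FF$:
\begin{enumerate}
\item[(i)] $T$ is $\la_j$-best for $j=1,\dots,m$;
\item[(ii)] $T$ is a UMVUE;
\item[(iii)] up to a null set, the level sets of $T$ form a partition with defect $0$.
\end{enumerate}
If $m<\ga$, then for every choice of $m$ priors some $T\in\FF$ is best for all of them without being a UMVUE.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Take $\CC\in\Af$ with $\de(\CC)=0$ and $|\CC|=\ka$. By \eqref{eq:cov} and \eqref{eq:defect}, if $\de(\A)=0$, then all members of $\R^\A$ are UMVUEs and all coarser partitions have defect $0$.

Let $m'$ exceed $|\B|$ in case (a), and exceed the rank in case (b). Then $|\A|-m'\de(\A)<1$ whenever $\de(\A)>0$; in case (b) this follows from \eqref{eq:defect r}. So $d_{m'}=\ka$. By Theorem~\ref{th:priors}, the UMVUEs in $\FF$ lie in a space of dimension $\ka$, and hence they are exactly the members of $\R^\CC$. This proves that (ii) and (iii) are equivalent.

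Finally, $U\supseteq\R^\CC$ for any priors, and $d_m=\ka$ iff $m\ge\ga$. Both assertions now follow from Theorem~\ref{th:priors}.
\end{proof}

For finite $X$, the equivalence of (ii) and (iii) is Pinelis's theorem. Inequality \eqref{eq:defect r} gives $\ga\le r-\ka+1$ for a model of rank $r$, but far fewer priors often suffice.

\begin{example}
Let $X$ have $n$ points and let the rank be $r$, where $2\le r<n$. Suppose that any $r$ of the likelihood functions are linearly independent, so that $\dim V(A)=\min(|A|,r)$. If no block of $\A$ has more than $r$ points, then $\de(\A)=n-r$. Otherwise, $\de(\A)\ge|\A|-1$. Hence
\[
\ka=1,\qquad d_m=\max\big(1,\,n-m(n-r)\big),\qquad \ga=\frac{n-1}{n-r}.
\]
Two generic priors force uniform optimality iff $n\ge2r-1$, while $r$ priors are needed if $n=r+1$.

Now let $\PP$ consist of all mixtures of $r\ge2$ given distinct normal laws on $\R$. Their densities are analytic, and so they remain linearly independent on each non-null set. Therefore $\de(\A)=(|\A|-1)r$, and the maximum in \eqref{eq:d_m} is $1$ for all $m\ge1$. However large $r$ is, only the constants are best for two generic priors. On the other hand, for one generic prior $\la$ the ratios $p_\th/\sum_\tau\la(\tau)p_\tau$ are $\la$-best and span an $r$-dimensional space. So the restriction $m\ge2$ in case (b) cannot be dropped.
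\end{example}

Theorem~\ref{th:weight} identifies (L) as the strongest necessary condition that is insensitive to weighting:

\begin{corollary}\label{cor:L}
Under the assumptions of Theorem~\ref{th:weight}, a statistic $T$ satisfies \emph{(L)} iff it is a UMVUE in $\PP^w$ for some weight $w$. For countable $X$, the same is true of \emph{(P)}.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:L}]
For the ``if'' part, apply Theorem~\ref{th:general} to $\PP^w$. For the ``only if'' part, use Theorem~\ref{th:weight} with $w=(1+M)^{-1}(1+T^2)^{-1}$.
\end{proof}

The next two examples show that the weight and the assumption on $p_{\th_0}$ are both needed in Theorem~\ref{th:weight}.

\begin{example}\label{ex:normal} (Integer normal mean)
Let $\P_\th$ be the normal law on $\R$ with mean $\th\in\mathbb Z$ and variance $1$. The following is Stieltjes's example of an indeterminate moment problem, in statistical form. Since $e^xp_\th(x)=e^{\th+1/2}p_{\th+1}(x)$, the statistic $T(x):=e^x$ satisfies \eqref{eq:cov} and is a UMVUE. However, $H(x):=\sin2\pi x$ belongs to $Z$, and $\E_0(H\ln T)=2\pi e^{-2\pi^2}\ne0$. So $\ln T$ is not a UMVUE.

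Consequently, no condition that is invariant under strictly increasing transformations of $T$ characterizes the UMVUEs within $L^2$ in this model. In particular, $T$ is a UMVUE that violates (G), and $\ln T$ satisfies (L) and (P) without being a UMVUE.
\end{example}

\begin{example}
Let $X=\Th=\mathbb Z$, and let $\P_\th$ be uniform on $\{\th,\th+1\}$. The likelihood functions are linearly independent, so every statistic satisfies (P) and (L). In every model $\PP^w$, the unbiased estimators of zero are the multiples of $(-1)^x/w(x)$. By \eqref{eq:cov}, only the constants are UMVUEs.
\end{example}

Nor can boundedness in Theorem~\ref{th:general}(i) be replaced by any weaker condition on the tails of $T$:

\begin{proposition}\label{prop:tails}
Let $\mu$ be a probability measure, and let $T\in L^2(\mu)$ be essentially unbounded. Then there is a model, with all $\mu$-densities between $1/2$ and $3/2$, in which $T$ is a UMVUE and \emph{(G)} fails.
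\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:tails}]
Choose disjoint sets $A_k\subseteq\{|T|\ge k\}$, $k\ge1$, of positive measure, and let $h:=\sum_kk^{-1}\mu(A_k)^{-1/2}\ii_{A_k}$. Then $h\in L^2(\mu)$ and $Th\in L^1(\mu)\setminus L^2(\mu)$. These properties persist if a bounded function is added to $h$. As $1$ and $T$ are linearly independent, we can arrange in this way that $\int h\,d\mu=\int Th\,d\mu=0$.

Take all densities $1+f$ with $|f|\le1/2$ and $\int f\,d\mu=\int fh\,d\mu=\int fTh\,d\mu=0$. A member of $Z$ has $\mu$-mean zero and annihilates all such $f$, so it lies in $\spn\{h,Th\}$. Since $Th\notin L^2(\mu)$, it follows that $Z=\R h$. Hence $T$ is a UMVUE, by \eqref{eq:cov}. Condition (G) would give $h\ii_{\{T\le t\}}\in\{0,h\}$ for all $t$. Then $T$ would be a.e.\ constant on $\{h\ne0\}$, which contradicts $Th\notin L^2(\mu)$.
\end{proof}

Kagan and Malinovsky \cite{kagan-malin} put forward the hypothesis that the UMVUEs are always the square-integrable statistics measurable with respect to some sigma-algebra. Example~\ref{ex:normal} and Proposition~\ref{prop:tails} show that some restriction is needed, though no priority is claimed for that observation. Our theorems confirm the hypothesis for two classes of models, and there they also give optimality for general convex loss functions.

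\begin{corollary}\label{cor:convex}
Consider a model of finite rank, or one of the models $\PP^w$ in Theorem~\ref{th:weight}. Its UMVUEs are exactly the $\Si_0$-measurable members of $L^2$. Moreover, each UMVUE $T$ satisfies $\E_\th\varphi(T)\le\E_\th\varphi(T+H)$ for all convex $\varphi\colon\R\to\R$, all $H\in Z$, and all $\th\in\Th$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
In these models, $T\in L^2$ is a UMVUE iff it satisfies (G), that is, iff it is $\Si_0$-measurable. In that case \eqref{eq:split} gives $\E_\th(T+H|T)=T$, and Jensen's inequality applies.
\end{proof}

\begin{remark}
Two cases are not covered by our results. The implication from (P) to (L) is not asserted when $X$ is uncountable and the rank is infinite. Also, for models of infinite rank, Theorem~\ref{th:priors} deals only with the statistics that are constant on the blocks of a given partition.
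\end{remark}

It remains to prove the theorems.

\begin{proof}[Proof of Theorem~\ref{th:general}]
(i) If (G) holds, then \eqref{eq:split} gives $\E_\th(H|T)=0$ for all $H\in Z$ and $\th\in\Th$. For $T\in L^2$, this implies \eqref{eq:cov}.

Conversely, let $T$ be a UMVUE, and put $K_n:=\{|T|\le n\}$. If $H\in Z$ vanishes off $K_n$, then $TH\in L^2$. By \eqref{eq:cov}, $TH$ is again a member of $Z$ vanishing off $K_n$. By induction, $\E_\th T^kH=0$ for all $k\ge0$. So all moments of the finite signed measure $B\mapsto\E_\th H\ii_{\{T\in B\}}$ on $[-n,n]$ vanish, and this measure is zero by the Weierstrass theorem. By \eqref{eq:split}, $T$ splits $K_n$. This gives (L), and it gives (G) if $T$ is bounded.

(ii) Let $W$ be the linear span of the functions $p_\th$, $\th\in\Th$. Let $\Sc$ be the class of all $A\in\Si$ such that, for each $\th\in\Th_0$, the function $\ii_Ap_\th$ is the a.e.\ limit of a sequence in $W$. We claim that
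\begin{equation}\label{eq:S}
\text{(L)}\implies\{T\le t\}\in\Sc\text{ for all }t\in\R.
\end{equation}
Put $A:=\{T\le t\}$ and fix $\th\in\Th_0$. Suppose that a bounded statistic $H$ vanishes off $K_n$ and satisfies $\int Hg\,d\mu=0$ for all $g\in W$. Then $H\in Z$, and so $\int H\ii_Ap_\th\,d\mu=0$ by \eqref{eq:split}. By the Hahn--Banach theorem in $L^1(K_n,\mu)$, there is $g_n\in W$ with
\[
\int_{K_n}|g_n-\ii_Ap_\th|\,d\mu<2^{-n}.
\]
Since the sets $K_n$ increase, $g_n\to\ii_Ap_\th$ a.e.\ on each of them. This proves \eqref{eq:S}.

Assume (L), and choose such a sequence $(g_n)$ for each rational $t$ and each $\th\in\Th_0$. These countably many sequences converge to their limits everywhere outside a single null set $N$. Suppose that $\sum_{i=1}^kc_i\ell_{x_i}=0$, where $x_1,\dots,x_k\notin N$. Then $\sum_ic_ig(x_i)=0$ for every $g\in W$. Taking $g=g_n$ and letting $n\to\infty$, we get
\[
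\sum_{i\colon T(x_i)\le t}c_i\ell_{x_i}(\th)=0
\]
for all rational $t$ and all $\th\in\Th_0$. By \eqref{eq:reg}, this extends to all $\th\in\Th$. Subtracting these identities for suitable pairs of values of $t$, we see that the terms $c_i\ell_{x_i}$ belonging to any one level set of $T$ add up to $0$. This is (P).

If $X$ is countable and (P) holds, enlarge $N$ to contain all null points, and let finite sets $K_n$ increase to $X\setminus N$. For $A\subseteq K_n$ we have $V(A)=\spn\{\ell_x\colon x\in A\}$, so that $T$ splits $K_n$.

(iii) In view of (i) and (ii), it suffices to show that (P) implies (G) and $T\in L^2$. Let $\P_{\tau_1},\dots,\P_{\tau_r}$ be a basis of $\spn\PP$. Write $\P_\th=\sum_ia_i(\th)\P_{\tau_i}$ and $q:=(p_{\tau_1},\dots,p_{\tau_r})$. Enlarge the null set $N$ in (P) so that, off $N$, we have $q\ne0$ and $p_\th=\sum_ia_i(\th)p_{\tau_i}$ for all $\th\in\Th_0$.

A linear combination of the functions $\ell_x$, $x\notin N$, that vanishes at $\tau_1,\dots,\tau_r$ then vanishes on $\Th_0$, and hence on $\Th$. Therefore the subspaces
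\[
Q_t:=\spn\{q(x)\colon x\notin N,\ T(x)=t\}\subseteq\R^r
\]
are linearly independent. In particular, $T$ takes at most $r$ values off $N$, and so $T\in L^2$. For $H\in Z$, the finitely many vectors $\int_{\{T=t\}}Hq\,d\mu\in Q_t$ corresponding to these values add up to $0$, and so each of them is $0$. Thus $H\ii_{\{T=t\}}\in Z$ for all $t$, which gives (G).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:weight}]
We may assume that $\th_0\in\Th_0$. Let $W$ and $\Sc$ be as in the preceding proof. By \eqref{eq:reg}, all members of $W$ are measurable with respect to the countably generated sigma-algebra $\sigma(p_\th\colon\th\in\Th_0)$. As $p_{\th_0}>0$ a.e., each set in $\Sc$ agrees a.e.\ with a set in this sigma-algebra. Hence $\Sc$ has a countable subclass $\Sc_0$ that is dense for the pseudometric $\P_{\th_0}(A\triangle B)$.

For each $A\in\Sc_0$ and $\th\in\Th_0$, choose $g_n^{A,\th}\in W$ converging a.e.\ to $\ii_Ap_\th$. The functions $\sup_n|g_n^{A,\th}|$ are finite a.e., and there are countably many of them. By \eqref{eq:env}, there is a statistic $D_*\ge0$ such that each of these functions, and also the statistic $D$ in \eqref{eq:reg}, is a.e.\ at most a constant multiple of $D_*$. Put
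\[
M:=(D_*/p_{\th_0})^2,
\]
with $M:=0$ on the null set where $p_{\th_0}=0$.

Let $w$ be a weight with $\E_{\th_0}wM<\infty$, and let $H\in L^2(\PP^w)$ have mean zero under every $\P^w_\th$. Then $\int Hwg\,d\mu=0$ for all $g\in W$. Moreover, by the Cauchy--Schwarz inequality,
\[
\int|H|\,wD_*\,d\mu\le(\E_{\th_0}wH^2)^{1/2}(\E_{\th_0}wM)^{1/2}<\infty.
\]
Dominated convergence therefore yields
\begin{equation}\label{eq:wA}
\int_AHwp_\th\,d\mu=0
\end{equation}
for $A\in\Sc_0$ and $\th\in\Th_0$. The left-hand side is a finite signed measure in $A$ that is absolutely continuous with respect to $\P_{\th_0}$. So \eqref{eq:wA} extends to all $A\in\Sc$. By \eqref{eq:reg} and dominated convergence again, it extends to all $\th\in\Th$.

It now follows from \eqref{eq:S}, \eqref{eq:wA} and \eqref{eq:split} that (L) implies (G) in $\PP^w$. The other implications follow from Theorem~\ref{th:general}, because (L) and (P) are not affected by the weight.
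\end{proof}

For the last proof we need a standard fact on linear maps of maximal rank; cf.\ Flanders \cite{flanders}.

\begin{lemma}\label{lem:pencil}
Let $\Phi$ and $\Phi'$ be linear maps between the same two real vector spaces, with $\rank(\Phi+s\Phi')\le\rank\Phi<\infty$ for all real $s$. Then $\Phi'(\ker\Phi)\subseteq\im\Phi$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pencil}]
Let $\Phi u_1,\dots,\Phi u_k$ be a basis of $\im\Phi$. Suppose that $\Phi u_0=0$ and $\Phi'u_0\notin\im\Phi$. Then, for small $s\ne0$, the vectors $\Phi'u_0=(\Phi+s\Phi')(u_0/s)$ and $(\Phi+s\Phi')u_i$, $1\le i\le k$, are linearly independent. This contradicts the assumption on the ranks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:priors}]
If $T$ is best for only $m$ priors, then multiplication by $T$ need not preserve $Z$, and Bahadur's iteration is not available. We shall see that, for generic priors, it does preserve a certain subspace of $Z^m$, and this is enough.

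\emph{The lower bound.}
Let $\Lambda$ be the linear space of all $m$-tuples $\la=(\la_1,\dots,\la_m)$ of finitely supported signed measures on $\Th$. For $\la\in\Lambda$ and a partition $\A$, define
\[
\Phi^\A_\la\colon Z^m\to\R^\A,\qquad
\Phi^\A_\la(H_1,\dots,H_m):=\Big(\sum_{j=1}^m\E_{\la_j}H_j\ii_A\Big)_{A\in\A}.
\]
This map depends linearly on $\la$. For the standard inner product in $\R^\A$, the orthogonal complement of its image is
\[
U^\A(\la):=\{T\in\R^\A\colon\E_{\la_j}TH=0\text{ for all }H\in Z\text{ and all }j\}.
\]
If the $\la_j$ are priors and $\A\in\Af$, then $U^\A(\la)=U\cap\R^\A$. The kernel of $\Phi^\A_\la$ contains $(Z_\A)^m$. So \eqref{eq:defect} gives
\begin{equation}\label{eq:lower}
\dim U^\A(\la)=|\A|-\rank\Phi^\A_\la\ge|\A|-m\,\de(\A),
\end{equation}
with equality if the kernel is exactly $(Z_\A)^m$.

The maximum in \eqref{eq:d_m} is attained, because $\Af$ is finite in case (a), and by \eqref{eq:defect r} in case (b). Now \eqref{eq:lower} shows that $\dim U\ge d_m$ for all priors.

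\emph{Case (a).}
Call $\la\in\Lambda$ \emph{$\B$-maximal} if, for every $\A$ equal to or coarser than $\B$, the rank of $\Phi^\A_\la$ takes its largest value over $\Lambda$. Choose a finite set $F_0$ such that each of these finitely many largest ranks is attained by a tuple supported on $F_0$. For finite $F\supseteq F_0$, the tuples in $(\R^F)^m$ that are not $\B$-maximal lie in the zero set of a nonzero polynomial, namely a product of suitable minors. The ranks do not change when the $\la_j$ are multiplied by positive numbers. By Fubini's theorem, almost all $m$-tuples of priors on $F$ are therefore $\B$-maximal.

Fix any $\B$-maximal $\la\in\Lambda$. Let $\A$ be obtained from $\B$ by merging the blocks that no member of $U^\B(\la)$ distinguishes. Then $U^\B(\la)=U^\A(\la)$. Since a real vector space is not a finite union of proper subspaces, some $T\in U^\A(\la)$ takes different values on different blocks of $\A$.

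Let $R:=\ker\Phi^\A_\la$, and take $H=(H_1,\dots,H_m)\in R$. Given $j$ and $\th$, let $\la'\in\Lambda$ have the unit mass at $\th$ as its $j$th component and $0$ as its other components. By Lemma~\ref{lem:pencil}, the vector $\Phi^\A_{\la'}(H)$ lies in $\im\Phi^\A_\la$, and so it is orthogonal to $T$. This says that $\E_\th TH_j=0$. As $j$ and $\th$ were arbitrary, $TH:=(TH_1,\dots,TH_m)$ belongs to $Z^m$. Since $T$ is constant on blocks,
\[
\Phi^\A_\la(TH)=T\,\Phi^\A_\la(H)=0.
\]
Thus $TR\subseteq R$. Each indicator $\ii_A$ with $A\in\A$ is a polynomial in $T$, and so $\ii_AR\subseteq R\subseteq Z^m$. Hence $R=(Z_\A)^m$, and equality holds in \eqref{eq:lower}:
\begin{equation}\label{eq:equal}
\dim U^\B(\la)=|\A|-m\,\de(\A).
\end{equation}

Together with \eqref{eq:lower}, this shows that $\dim U^\B(\la)=d_m$ and that $\A$ is a maximizer. If $\A'$ is any maximizer, then the subspace $U^{\A'}(\la)$ of $U^\B(\la)$ has dimension at least $d_m$, and so the two spaces coincide. Then $T\in\R^{\A'}$, so that $\A$ is equal to or coarser than $\A'$. In particular, $\A$ does not depend on $\la$. This settles case (a), with $\A_m=\A$.

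\emph{Case (b).}
We reduce this case to the previous one. Let $F_0$ index a basis of $\spn\PP$, and put $r:=|F_0|$ and $\mu:=r^{-1}\sum_{\th\in F_0}\P_\th$. The span $W$ of the $\mu$-densities is now regarded as an $r$-dimensional subspace of $L^\infty(\mu)$; it contains the constant $1$. We have $L^2=L^2(\mu)$, and $Z$ is the orthogonal complement of $W$ there.

To $\la\in\Lambda$ attach $q=(q_1,\dots,q_m)\in W^m$, where $q_j:=\sum_\th\la_j(\th)p_\th$. This identifies $(\R^{F_0})^m$ with $W^m$. The maps $\Phi^\A_\la$ depend only on $q$, so we may write $U^\A(q)$ and speak of $\B$-maximal points $q$. For each partition $\B$, these points contain the complement of the zero set of a nonzero polynomial on $W^m$. If the $\la_j$ are priors, then $U$ equals
\[
U(q):=\{T\in L^2(\mu)\colon Tq_j\in W\text{ for all }j\},
\]
and in all cases $U^\A(q)=U(q)\cap\R^\A$.

Let $\Omega$ be the nonempty open set of those $q\in W^m$ whose components all have positive essential infima. For $q\in W^m$, define
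\[
\Psi_q\colon W^m\to L^\infty(\mu)^{m-1},\qquad\Psi_q(f):=(q_1f_j-q_jf_1)_{j=2}^m.
\]
These maps depend linearly on $q$ and take values in a fixed finite-dimensional space. For $q\in\Omega$, the map $T\mapsto Tq$ is an isomorphism of $U(q)$ onto $\ker\Psi_q$, with inverse $f\mapsto f_1/q_1$. Let $\Omega_0$ be the set of $q\in\Omega$ at which $\rank\Psi_q$ takes its largest value over $W^m$. It is obtained from $\Omega$ by removing the zero set of a nonzero polynomial, and $\dim U(q)$ has a constant value $d$ on it.

Take $q\in\Omega_0$ and $T\in U(q)$. By Lemma~\ref{lem:pencil}, for every $f\in W^m$,
\[
T\,\Psi_q(f)=-\Psi_f(Tq)\in\im\Psi_q.
\]
So multiplication by $T$ is a linear operator on $\im\Psi_q$, a space of dimension at most $mr$. Since $m\ge2$, this space contains $\Psi_q(0,1,0,\dots,0)=(q_1,0,\dots,0)$. If $\chi$ is the characteristic polynomial of the operator, then $\chi(T)q_1=0$ a.e., by the Cayley--Hamilton theorem. Hence $T$ takes at most $mr$ values off a null set.

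Now choose $q\in\Omega_0$ and $T\in U(q)$ so that $T$ has the largest possible number of non-null level sets, and let $\B$ be the partition that they form. Let $\varepsilon>0$ be less than half the distance between any two of the corresponding values of $T$. The kernel of a matrix of constant rank depends continuously on the matrix. So, for all $q'$ in some neighborhood $O\subseteq\Omega_0$ of $q$, the set
\[
\{T'\in U(q')\colon\|T'-T\|_\infty<\varepsilon\}
\]
is a nonempty open subset of $U(q')$. Each $T'$ in it takes disjoint sets of essential values on different blocks of $\B$. By the choice of $T$, such a $T'$ must be a.e.\ constant on each block. Hence $U(q')=U^\B(q')$ for all $q'\in O$.

The set $O$ contains a $\B$-maximal point. Applying \eqref{eq:equal} there, we get $d=|\A|-m\,\de(\A)$ for some $\A$ equal to or coarser than $\B$. By \eqref{eq:lower}, it follows that $d=d_m$ and that $\A$ is a maximizer among all partitions.

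Finally, let $q$ be any $\B$-maximal point of $\Omega_0$. For every maximizer $\A'$, inequality \eqref{eq:lower} and the equality $\dim U(q)=d_m$ give $U(q)=U^{\A'}(q)$. Taking $\A'=\A$ shows that $U(q)=U^\B(q)$. By case (a), the level sets of some member of $U(q)$ form a partition $\A_m$ with $|\A_m|-m\,\de(\A_m)=d_m$ and $U(q)\subseteq\R^{\A_m}$. This member lies in every $\R^{\A'}$, so $\A_m$ is the coarsest maximizer.

It remains to note that, for any finite $F\supseteq F_0$, almost all $m$-tuples of priors on $F$ give such a point $q$. Indeed, priors that charge every point of $F$ give $q\in\Omega$. Among the tuples of positive measures on $F$, the exceptional ones lie in the zero set of a nonzero polynomial, and they form a set invariant under positive rescaling of each $\la_j$. So Fubini's theorem applies as in case (a).
\end{proof}

\end{document}
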